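\documentclass[11pt]{article}

\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Sample Complexity of Learning Linear Predictors\\with Bounded Targets and Heavy-Tailed Instances}
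\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shamir showed that rare large instances make agnostic learning of linear predictors hard, even when the targets are bounded. Moment conditions on the instances are the usual remedy, and we determine how much of the hardness survives them. If the $L_p$ and $L_2$ norms of linear functions are equivalent, then finding a linear predictor with excess squared loss $\epsilon$ in $d$ dimensions takes $\Theta(d/\epsilon^{\max\{1,\,p/(2p-4)\}})$ examples. Thus the familiar $d/\epsilon$ is attainable if and only if $p\geq 4$. Our bounds are also tight in the norm bound, the equivalence constant, the confidence, and the number of examples which must be labeled. For $p<4$, least squares is polynomially worse than the best algorithm returning a linear predictor, and we find its sample complexity as well.
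\end{abstract}

\section{Introduction}

Consider an unknown distribution over pairs $(\bx,y)\in\reals^d\times[-Y,Y]$, and let
\[
R(\bw)=\E[(\inner{\bw,\bx}-y)^2],\qquad \Wcal=\{\bw:\norm{\bw}\leq B\},\qquad \bw^*\in\arg\min_{\bw\in\Wcal}R(\bw),
\]
where $B=\infty$ is allowed. From $m$ i.i.d.\ examples, we wish to find a linear predictor $\hat{\bw}$ with small excess risk $\Ecal(\hat{\bw})=R(\hat{\bw})-R(\bw^*)$. No relation between $\bx$ and $y$ is assumed.

For $\norm{\bx}\leq 1$ and $B\geq 2Y$, \citet{shamir} proved a lower bound of order
\[
\min\left\{Y^2,\frac{B^2+dY^2}{m},\frac{BY}{\sqrt{m}}\right\}.
\]
The $B^2/m$ term comes from a one-dimensional example in which the target is constant, and the only difficulty is an instance too rare to be seen and too large to be ignored. Shamir contrasts this with analyses under moment conditions on $\bx$, which typically give $dY^2/m$.

We ask how far this obstruction can be pushed when a moment condition does hold. Given $p>2$ and $\kappa$, call a distribution \emph{valid} if $|y|\leq Y$, $\E[\norm{\bx}^2]\leq 1$, and
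\begin{equation}\label{eq:moment}
\left(\E|\inner{\bw,\bx}|^p\right)^{1/p}\leq\kappa\left(\E\inner{\bw,\bx}^2\right)^{1/2}\qquad\text{for all }\bw\in\reals^d.
\end{equation}
We find the sample complexity over valid distributions, up to factors depending only on $p$. The results we know of do not settle this question, for the following reasons:
\begin{itemize}
\item \emph{Four Moments, or Conditions on the Residual:} Rates of order $d/m$ are known under fourth-moment conditions \citep{audibert,oliveira,lugosi}. Much weaker small-ball conditions on $\bx$ suffice if the residual $y-\inner{\bw^*,\bx}$ is controlled separately, for instance by a well-specified model \citep{lecuemendelson,mourtada}. A bound on $y$ does not provide such control, because the residual inherits the tails of $\bx$.

\item \emph{Heavy-Tailed or Corrupted Targets:} Slower rates are known when the noise has infinite variance \citep{sun,tajdini}, as they are for mean estimation \citep{cherapanamjeri}, and when the sample is corrupted \citep{bakshi}. Those lower bounds also hide a parameter in a rare event. In our main construction the sample is clean, and the target is a bounded, deterministic and known function of the instance.

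\item \emph{Covariance Estimation:} The exponent $1-2/p$ and the threshold $p=4$ are familiar from estimating $\E[\bx\bx^\top]$ \citep{tikhomirov}, and optimal dimension-free estimators are known for $p\geq 4$ \citep{abdalla,rico}. Such results lead to upper bounds for regression. They do not show that a learner, which only needs one vector, must pay the same price.

\item \emph{Non-Linear Predictors:} If any function may be returned, then $\Ocal(dY^2/m)$ is attainable with no condition on $\bx$, in expectation \citep{forster} and, up to a logarithm, with high probability \citep{mvz}. \citet{vz} showed that least squares can be worse than this by a factor of $\sqrt{d}$, on a distribution with large moment equivalence constants. Their lower bound concerns one algorithm, so it does not tell whether the fault lies with least squares or with linearity. In our setting each has its own polynomial cost.
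\end{itemize}

\section{Main Results}

Throughout, $d\geq 2$, $2Y\leq B\leq\infty$ and $\kappa\geq 6\sqrt{p}$ (a Gaussian already has $\kappa$ of order $\sqrt{p}$). An algorithm receives $n$ i.i.d.\ instances, the first $m\leq n$ of them with their targets. The standard setting is $n=m$. The algorithm is \emph{$(\epsilon,\delta)$-accurate} if $\Pr(\Ecal(\hat{\bw})\leq\epsilon Y^2)\geq 1-\delta$ for every valid distribution. Define
\[
D=\min\left\{d,\frac{B^2}{\epsilon Y^2}\right\},\qquad K=\kappa^{\frac{2p}{p-2}},\qquad \alpha=\max\left\{0,\frac{4-p}{2p-4}\right\}.
\]

\begin{theorem}\label{thm:main}
There are $c,C>0$ depending only on $p$, such that the following holds for all $\epsilon\leq c$ and $\delta\leq 1/16$. Every $(\epsilon,\delta)$-accurate algorithm returning a linear predictor, in $\Wcal$ or not, has
\[
n\geq c\,K\,\frac{D+\log(1/\delta)}{\epsilon^{1+\alpha}}\qquad\text{and}\qquad m\geq c\,\frac{D+\log(1/\delta)}{\epsilon}.
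\]
If both inequalities hold with $C$ in place of $c$, then some algorithm returning $\hat{\bw}\in\Wcal$ is $(\epsilon,\delta)$-accurate.
\end{theorem}

For $n=m$ and constant $\delta$, the optimal excess risk is therefore of order
\[
Y^2\min\left\{1,\left(\frac{Kd}{m}\right)^{\frac{1}{1+\alpha}},\left(\frac{KB^2}{Y^2m}\right)^{\frac{1}{2+\alpha}}\right\}.
\]
With $p\geq 4$ and constant $\kappa$, this is the expression $\min\{Y^2,dY^2/m,BY/\sqrt{m}\}$ of \citet{shamir}. With $p<4$, both the fast and the slow rate have worse exponents.

Our second result concerns empirical risk minimization (ERM), which minimizes $\sum_{i}(\inner{\bw,\bx_i}-y_i)^2$ over $\Wcal$. We compare it with Huber regression, in which the square is replaced by the loss equal to $t^2$ for $|t|\leq\tau$ and to $2\tau|t|-\tau^2$ otherwise. Ties may be broken arbitrarily.

\begin{theorem}\label{thm:erm}
There are $c,C,C'>0$ depending only on $p$, such that for $n=m$ and all $\epsilon\leq c$:
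\begin{enumerate}
\item If ERM is $(\epsilon,1/16)$-accurate, then
\[
m\geq c\,\frac{KD}{\epsilon^{1+\alpha}}\,\min\left\{d,\frac{1}{\epsilon}\right\}^{\alpha}.
\]
The same inequality with $C$ in place of $c$ is sufficient.
\item Huber regression with $\tau=C'Y\sqrt{K}\epsilon^{-(1+2\alpha)/4}$ is $(\epsilon,1/16)$-accurate whenever $m\geq CKD/\epsilon^{1+\alpha}$.
\end{enumerate}
\end{theorem}

We point out three consequences. First, for $p<4$ there are three distinct sample complexities. For $p=3$ and constant $\kappa,\delta$, they are as follows.\footnote{The first row lists known upper bounds. The left entry is from \citet{mvz}. The right entry is the standard Rademacher bound \citep{bartlett} for ERM over the predictors in $\Wcal$ clipped to $[-Y,Y]$.}
\begin{center}
\begin{tabular}{l|c|c}
 & $B=\infty$, $d\geq 1/\epsilon$ & $B/Y$ constant, $d$ unrestricted\\\hline
Arbitrary predictors & $\tilde{\Ocal}(d/\epsilon)$ & $\Ocal(1/\epsilon^{2})$\\
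Linear predictors & $\Theta(d/\epsilon^{3/2})$ & $\Theta(1/\epsilon^{5/2})$\\
ERM & $\Theta(d/\epsilon^{2})$ & $\Theta(1/\epsilon^{3})$
\end{tabular}
\end{center}
The gaps between the exponents grow without bound as $p\to 2$. Second, even for $p\geq 4$, every algorithm returning a linear predictor pays the factor $K$, and it multiplies the dimension. For $p=4$ this factor is the kurtosis $\kappa^4$. Third, the whole cost of linearity can be paid in unlabeled instances.

We note that the algorithm in \thmref{thm:main} is not claimed to be computationally efficient. Huber regression is a convex problem, but we prove its optimality only at constant confidence.

\section{Proof of \thmref{thm:main}}

We prove the two lower bounds by separate constructions, and then give an algorithm matching both. Dividing $y,\bw,B$ by $Y$, we assume $Y=1$. Below, $c,C$ are positive constants depending only on $p$, which may change between lines, and $\epsilon$ is smaller than a suitable such constant. We write $\Sigma=\E[\bx\bx^\top]$, $\norm{\bv}_M^2=\bv^\top M\bv$, and $\xi=y-\inner{\bw^*,\bx}$. Two standard facts will be needed.

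\begin{lemma}\label{lem:proj}
For $\bw\in\Wcal$ and $\Delta=\bw-\bw^*$, we have $\Ecal(\bw)=\norm{\Delta}_\Sigma^2-2\E[\xi\inner{\Delta,\bx}]$ and $\E[\xi\inner{\Delta,\bx}]\leq 0$. For a valid distribution, $\norm{\bw^*}_\Sigma\leq 1$ and $(\E|\xi|^p)^{1/p}\leq 2\kappa$.
\end{lemma}
\begin{proof}
Expand the square and use the first-order optimality of $\bw^*$. Taking $\bw=\mathbf{0}$ gives $\norm{\bw^*}_\Sigma^2\leq R(\mathbf{0})\leq 1$. Then \eqref{eq:moment} gives $(\E|\xi|^p)^{1/p}\leq 1+\kappa$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\{P_{\btheta}\}$ be indexed by the sphere of radius $r$ in $\reals^N$, with all pairwise Kullback-Leibler (KL) divergences at most $I$. Suppose some estimator has $P_{\btheta}(\norm{\hat{\btheta}-\btheta}<r/2)\geq 1-\delta$ for all $\btheta$, where $\delta\leq 1/16$. Then $I\geq (N+\log(1/\delta))/15$.
\end{lemma}
\begin{proof}
The estimator distinguishes $\btheta$ from $-\btheta$, so the Bretagnolle-Huber inequality gives $2\delta\geq e^{-I}/2$. Hence $I\geq\frac12\log(1/\delta)\geq\log 4$. By the Gilbert-Varshamov bound, $\{\pm r/\sqrt{N}\}^N$ contains at least $e^{N/8}$ points at mutual distance at least $r$. Fano's inequality then gives $(1-\delta)N/8\leq I+\log 2\leq 3I/2$, so $N\leq 13I$. See \citet[Chapter 2]{tsybakov} for these tools.
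\end{proof}

Our main construction starts from the rare large instance of \citet{shamir}. We let it point in a random high-dimensional direction, whose mean is the unknown parameter. Let
\[
N=\min\left\{d-1,\left\lfloor\frac{B^2}{5184\,\epsilon}\right\rfloor\right\},\qquad \kappa_0=\frac{\kappa}{6\sqrt{p}},\qquad K_0=\kappa_0^{\frac{2p}{p-2}},
\]
so that $\max\{1,cD\}\leq N\leq D$ and $K_0\geq\max\{1,cK\}$. Given $0<q\leq h\leq 1/2$ and $\btheta\in\reals^N$ with $\norm{\btheta}\leq 1$, put $\rho=\sqrt{h/q}$. The distribution $\Dcal_{q,h,\btheta}$ has
\[
\bx=s\left(\frac23,\frac{\bz}{3\sqrt{N}}\right),\quad\text{where}\quad
\begin{cases}
s=1,~~\bz\sim\mathcal{N}(\mathbf{0},I_N),~~y=1&\text{w.p. }1-q,\\
s=\rho,~~\bz\sim\mathcal{N}(\btheta,I_N),~~y=0&\text{w.p. }q.
\end{cases}
\]
We call examples of the second kind \emph{rare}. If $d>N+1$ we pad $\bx$ with zeros. The extra coordinates of $\bw$ then affect no prediction, and we set them to zero. It is convenient to write $\bw=(\frac32a,3\sqrt{N}\bu)$ and $\bv=(a,\bu)$, so that $\inner{\bw,\bx}=s(a+\inner{\bu,\bz})$.

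\begin{lemma}\label{lem:cons}
The following hold for $\Dcal_{q,h,\btheta}$:
\begin{enumerate}
\item If $q\geq h^{p/(p-2)}/K_0$, the distribution is valid.
\item The unconstrained minimizer $\bv^*=(a^*,\bu^*)$ of the risk has $a^*\in[2/5,1]$ and $\bu^*=-\mu h\btheta$, where $\mu\in[1/4,1]$ depends only on $q,h,\norm{\btheta}$. The risk of any $\bv$ exceeds that of $\bv^*$ by at least $\frac12\norm{\bv-\bv^*}^2$.
\item If $|a|\leq 1.1$ and $\norm{\bu}^2\leq 144\epsilon$, then $\norm{\bw}<B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta=\E[s^2]=1-q+h\in[1,3/2]$. For either kind of example $\E\norm{\bz}^2\leq 2N$, so $\E\norm{\bx}^2\leq\frac32(\frac49+\frac29)=1$. The examples which are not rare already give
\begin{equation}\label{eq:curv}
\E\inner{\bw,\bx}^2\geq\tfrac12\norm{\bv}^2.
\end{equation}
For either kind, $a+\inner{\bu,\bz}$ is Gaussian, with mean at most $\sqrt2\norm{\bv}$ in absolute value and standard deviation at most $\norm{\bv}$. Its $L_p$ norm is thus at most $2\sqrt{p}\norm{\bv}$. The condition on $q$ says that $q^{1/p}\rho\leq\kappa_0$, so the $L_p$ norm of $s$ is at most $2\kappa_0$. Hence the $L_p$ norm of $\inner{\bw,\bx}$ is at most $4\sqrt{p}\kappa_0\norm{\bv}=\frac23\kappa\norm{\bv}$. Together with \eqref{eq:curv}, this proves the first claim.

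The risk equals $(1-q)(a-1)^2+h(a+\inner{\bu,\btheta})^2+\beta\norm{\bu}^2$. Its gradient vanishes at
\[
\bu^*=-\frac{th}{\beta}\btheta,\qquad a^*=t\left(1+\frac{h\norm{\btheta}^2}{\beta}\right),\qquad\text{where}\quad t=\left(1+\frac{h}{1-q}+\frac{h\norm{\btheta}^2}{\beta}\right)^{-1}\in\left[\frac25,1\right].
\]
With \eqref{eq:curv}, this gives the second claim. For the third, $\norm{\bw}^2=\frac94a^2+9N\norm{\bu}^2<3+B^2/4\leq B^2$.
\end{proof}

\begin{theorem}\label{thm:inst}
For $\delta\leq 1/16$, every $(\epsilon,\delta)$-accurate algorithm has $n\geq cK(D+\log(1/\delta))/\epsilon^{1+\alpha}$.
\end{theorem}
\begin{proof}
We may assume that all $n$ instances are labeled. Choose $h\leq 1/2$ and $r\leq 1$ with $hr=12\sqrt{\epsilon}$, let $q=h^{p/(p-2)}/K_0$, and consider the distributions $\Dcal_{q,h,\btheta}$ with $\norm{\btheta}=r$. By \lemref{lem:cons} they are valid, and their unconstrained minimizers lie in $\Wcal$. If the output $(\hat{a},\hat{\bu})$ has excess risk at most $\epsilon$, then $\hat{\btheta}=-\hat{\bu}/(\mu h)$ satisfies
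\[
\norm{\hat{\btheta}-\btheta}\leq\frac{4\sqrt{2\epsilon}}{h}<\frac r2.
\]
Only rare examples depend on $\btheta$, so the KL divergence between the samples under $\btheta$ and $\btheta'$ is $nq\norm{\btheta-\btheta'}^2/2\leq 2nqr^2$. By \lemref{lem:test},
\[
n~\geq~\frac{N+\log(1/\delta)}{30\,qr^2}~=~\frac{K_0(N+\log(1/\delta))}{4320\,\epsilon}\,h^{\frac{p-4}{p-2}}.
\]
The best choice of $h$ depends on the sign of the last exponent:
\begin{itemize}
\item If $p\geq 4$, take $h=1/2$ and $r=24\sqrt{\epsilon}$. The last factor is at least $1/2$.
\item If $p<4$, take $h=12\sqrt{\epsilon}$ and $r=1$. The last factor is $(144\epsilon)^{-\alpha}$.\qedhere
\end{itemize}
\end{proof}

In the second construction the distribution of $\bx$ is fixed, so unlabeled instances are useless. The usual choice of standard basis vectors violates \eqref{eq:moment} in high dimension, so we use a Gaussian.

\begin{theorem}\label{thm:lab}
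For $\delta\leq 1/16$, every $(\epsilon,\delta)$-accurate algorithm has $m\geq c(D+\log(1/\delta))/\epsilon$.
\end{theorem}
\begin{proof}
Let $\bx=\bz/\sqrt{N}$ with $\bz\sim\mathcal{N}(\mathbf{0},I_N)$, and let $y\in\{-1,1\}$ have conditional mean $\frac12\sin\inner{\btheta,\bz}$, where $\norm{\btheta}=r=12\sqrt{\epsilon}\leq 1$. These distributions are valid. We have $\E[y\bz]=\mu\btheta$ with $\mu=\frac12e^{-r^2/2}\geq\frac14$. Thus $\bw^*=\sqrt{N}\mu\btheta\in\Wcal$ and $\Ecal(\bw)=\norm{\bw/\sqrt{N}-\mu\btheta}^2$, so excess risk $\epsilon$ determines $\btheta$ up to an error of $4\sqrt{\epsilon}<r/2$. Bounding the KL divergence by the $\chi^2$ divergence, each labeled example contributes at most $\frac13\E\inner{\btheta-\btheta',\bz}^2\leq\frac43r^2$, and unlabeled ones contribute nothing. Now apply \lemref{lem:test}.
\end{proof}

We turn to the upper bound, starting with reductions that will be used again in the next section. If $p>4$, then by H\"older's inequality, \eqref{eq:moment} also holds with $(4,K^{1/4})$ in place of $(p,\kappa)$. This changes neither $K$ nor $\alpha$. So in all upper bounds we assume $p\leq 4$, in which case
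\[
\kappa^2=K^{1-2/p},\qquad (1+\alpha)(1-2/p)=1/2.
\]
Let $A=\Sigma+(\epsilon/B^2)I$. If $B=\infty$, let $A=\Sigma$ and work in the range of $\Sigma$, which contains $\bx$ almost surely. From $\mathrm{tr}(\Sigma)\leq 1$ and \lemref{lem:proj}, we get for all $\bw\in\Wcal$ and $\Delta=\bw-\bw^*$ that
\begin{equation}\label{eq:A}
\mathrm{tr}(\Sigma A^{-1})\leq D,\qquad\norm{\bw^*}_A^2\leq 2,\qquad\norm{\Delta}_A^2\leq\norm{\Delta}_\Sigma^2+4\epsilon\leq\Ecal(\bw)+4\epsilon.
\end{equation}
The inequality of \citet{vonbahr} states that $\E|\sum_iW_i|^\gamma\leq 2\sum_i\E|W_i|^\gamma$ for independent centered $W_i$ and $1\leq\gamma\leq 2$. With $\gamma=p/2$, it implies for any i.i.d.\ $W_1,\ldots,W_b$ that
\begin{equation}\label{eq:vbe}
\E\left|\frac1b\sum_{i=1}^bW_i-\E W_1\right|\leq 4\,b^{-(1-2/p)}\left(\E|W_1|^{p/2}\right)^{2/p}.
\end{equation}

The next lemma makes such bounds uniform over all directions. It uses Gaussian perturbations of a bilinear form, as in \citet{catonigiulini}. The idea of combining such perturbations with medians appears in \citet{minasyan}.

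\begin{lemma}\label{lem:mom}
Let $l\in\{1,2\}$, and let $F_1,\ldots,F_k$ be i.i.d.\ random $l$-linear forms, such that $\E|F_1(V)|\leq\eta\prod_i\norm{\bv_i}_\Sigma$ for every $V=(\bv_1,\ldots,\bv_l)$. If $k\geq 32(D+\log(1/\delta))$, then with probability at least $1-\delta$, for every $V$ there are at most $k/4$ indices $j$ with $|F_j(V)|>128\,\eta\prod_i\norm{\bv_i}_A$.
\end{lemma}
\begin{proof}
Let $S(V)$ be the number of indices with $|F_j(V)|>128\eta$. It is binomial, with mean $\bar{S}(V)\leq\frac{k}{128}\prod_i\norm{\bv_i}_\Sigma$, and so $\E\exp(S(V)-2\bar{S}(V))\leq 1$. Let $\nu_V$ be the product of the Gaussians $\mathcal{N}(\bv_i,A^{-1}/D)$. By Markov's inequality, $\int\exp(S-2\bar{S})\,d\nu_0\leq 1/\delta$ with probability at least $1-\delta$. Assume this event.

By homogeneity, it suffices to consider $V$ with all $\norm{\bv_i}_A=1$. The KL divergence of $\nu_V$ from $\nu_0$ is then $lD/2\leq D$. By \eqref{eq:A}, each component of $\nu_V$ has expected squared $\Sigma$-norm at most $2$, so $\int\bar{S}\,d\nu_V\leq k/64$. The Donsker-Varadhan inequality gives
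\[
\int S\,d\nu_V~\leq~2\int\bar{S}\,d\nu_V+D+\log(1/\delta)~\leq~\frac{k}{16}.
\]
A symmetric perturbation of the argument of a linear form does not decrease its absolute value, with probability at least $1/2$. Applying this to one argument at a time, each index counted in $S(V)$ is still counted with $\nu_V$-probability at least $1/4$. Hence $S(V)\leq 4\int S\,d\nu_V\leq k/4$.
\end{proof}

If $\hat{\Sigma}_j$ is the average of $\bx\bx^\top$ over the $j$-th of $k$ disjoint blocks of $b$ instances, then by \eqref{eq:vbe}, Cauchy-Schwarz and \eqref{eq:moment}, the lemma applies to
\begin{equation}\label{eq:block}
F_j(\bv_1,\bv_2)=\bv_1^\top(\hat{\Sigma}_j-\Sigma)\bv_2\qquad\text{with}\qquad\eta=4(K/b)^{1-2/p}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $k$ be the least odd integer with $k\geq 32(D+\log(2/\delta))$. If $n\geq k\lceil K/\epsilon^{1+\alpha}\rceil$ and $m\geq k\lceil 1/\epsilon\rceil$, then some algorithm returns $\hat{\bw}\in\Wcal$ such that $\Ecal(\hat{\bw})\leq C\epsilon$ with probability at least $1-\delta$.
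\end{theorem}
\begin{proof}
We use a min-max median-of-means estimator, following \citet{lugosi} and \citet{lerasle}, with separate blocks for the quadratic and linear parts of the risk. Form $\hat{\Sigma}_1,\ldots,\hat{\Sigma}_k$ with $b=\lceil K/\epsilon^{1+\alpha}\rceil$, so that $\eta\leq 4\sqrt{\epsilon}$ in \eqref{eq:block}. Let $\bg_1,\ldots,\bg_k$ be the averages of $y\bx$ over disjoint blocks of $\lceil 1/\epsilon\rceil$ labeled examples. Since $|y|\leq 1$, \lemref{lem:mom} applies to $\bv\mapsto\inner{\bg_j-\E[y\bx],\bv}$ with $\eta=\sqrt{\epsilon}$. Define
\[
T(\bw,\bw')=\operatorname*{median}_j\left[(\bw-\bw')^\top\hat{\Sigma}_j(\bw+\bw')\right]-2\operatorname*{median}_j\inner{\bg_j,\bw-\bw'},
\]
and let $\hat{\bw}\in\Wcal$ minimize $\sup_{\bw'\in\Wcal}T(\cdot,\bw')$ up to an additive $\epsilon$.

With the block averages replaced by their expectations, $T(\bw,\bw^*)$ would equal $\Ecal(\bw)$. So with probability at least $1-\delta$, for all $\bw\in\Wcal$,
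\[
|T(\bw,\bw^*)-\Ecal(\bw)|~\leq~512\sqrt{\epsilon}\,\norm{\Delta}_A(\norm{\Delta}_A+3)+256\sqrt{\epsilon}\,\norm{\Delta}_A~\leq~\tfrac12\Ecal(\bw)+C\epsilon,
\]
where we used \eqref{eq:A} and that $\epsilon$ is small. Since $T$ is antisymmetric, $T(\bw^*,\bw)\leq C\epsilon$ for all $\bw\in\Wcal$. Therefore $\frac12\Ecal(\hat{\bw})-C\epsilon\leq T(\hat{\bw},\bw^*)\leq(C+1)\epsilon$.
\end{proof}

\begin{proof}[Proof of \thmref{thm:main}]
The lower bounds are \thmref{thm:inst} and \thmref{thm:lab}. For the upper bound, apply \thmref{thm:upper} with $\epsilon/C$ in place of $\epsilon$. This increases $D$ by a factor of at most $C$.
\end{proof}

\section{Proof of \thmref{thm:erm}}

Note that $\min\{d,1/\epsilon\}=\min\{D,1/\epsilon\}$, since $B\geq 2$. The lower bound uses our main construction with $\btheta=\mathbf{0}$, and with $h$ possibly far below $\sqrt{\epsilon}$. In that case a learner could discard the rare examples at negligible cost, but ERM fits them.

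\begin{theorem}\label{thm:ermlow}
If ERM is $(\epsilon,1/16)$-accurate, then $m\geq cKD\epsilon^{-1-\alpha}\min\{D,1/\epsilon\}^\alpha$.
\end{theorem}
\begin{proof}
By \thmref{thm:inst}, we may assume that $p<4$, and (as $\alpha>0$ and $\epsilon$ is small) that $m\geq N/\epsilon$. For a large universal constant $L$, set
\[
h=L\max\{\epsilon,\sqrt{\epsilon/N}\},\qquad J=\max\{1,Nh\},\qquad q=J/m.
\]
Then $q\leq h\leq 1/2$, $\rho^2=hm/J$, and
\begin{equation}\label{eq:J}
L\epsilon~\leq~\frac{Nh^2}{J}=\min\{Nh^2,h\}~\leq~L^2\epsilon.
\end{equation}
We claim that under $\Dcal_{q,h,\mathbf{0}}$, ERM has excess risk above $\epsilon$ with probability more than $1/16$.

Let $M$ be the matrix with rows $s_i(1,\bz_i)$, and let $\bxi=(\xi_1,\ldots,\xi_m)$ be the vector of residuals. Here $\bu^*=\mathbf{0}$, so $\xi_i=y_i-a^*s_i$. If the output $\hat{\bv}$ has excess risk at most $\epsilon$, then by \lemref{lem:cons}, $\norm{\hat{\bv}-\bv^*}^2\leq 2\epsilon$ and the norm constraint is inactive. The normal equations $M^\top M(\hat{\bv}-\bv^*)=M^\top\bxi$ then imply
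\begin{equation}\label{eq:normal}
\norm{M^\top\bxi}^2\leq 2\epsilon\norm{M}^4,
\end{equation}
where $\norm{M}$ is the operator norm. We bound the two sides separately:
\begin{itemize}
\item The number of rare examples has mean $J\geq 1$ and variance at most $J$. By Cantelli's inequality, it is at least $J/2$ with probability at least $1/5$. Given which examples are rare, the last $N$ coordinates of $M^\top\bxi$ are i.i.d.\ centered Gaussians of variance $\sum_is_i^2\xi_i^2$, to which each rare example contributes at least $\frac{4}{25}\rho^4$. A $\chi^2_N$ variable has median at least $N/3$. So with probability at least $1/10$,
\[
\norm{M^\top\bxi}^2~\geq~\frac{NJ\rho^4}{40}~=~\frac{m^2Nh^2}{40J}~\geq~\frac{L\epsilon m^2}{40}.
\]
\item For a fixed $m\times m$ matrix $S$ and a standard Gaussian $m\times N$ matrix $G$, the Chevet-Gordon inequality \citep{gordon} states that $\E\norm{SG}\leq\norm{S}_F+\sqrt{N}\norm{S}$. Take $S=\mathrm{diag}(s_1,\ldots,s_m)$, and add the first column of $M$. Since $\E[s^2]\leq 3/2$ and $N\rho^2\leq m$, we get $\E\norm{M}\leq 2\sqrt{3m/2}+\sqrt{m}\leq 4\sqrt{m}$. Thus $\norm{M}\leq 200\sqrt{m}$ except with probability $1/50$.
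\end{itemize}
If $L>80\cdot 200^4$, then \eqref{eq:normal} fails with probability at least $\frac1{10}-\frac1{50}>\frac1{16}$, which proves the claim.

Since ERM is accurate, $\Dcal_{q,h,\mathbf{0}}$ cannot be valid. By \lemref{lem:cons}, this means that $q<h^{p/(p-2)}/K_0$. Using $p/(p-2)=2+2\alpha$ and \eqref{eq:J},
\[
m~>~K_0\,\frac{J}{h^2}\,h^{-2\alpha}~\geq~\frac{K_0N}{L^2\epsilon}\left(\frac{\min\{N,1/\epsilon\}}{L^2\epsilon}\right)^{\alpha}.\qedhere
\]
\end{proof}

The two upper bounds share a proof. They differ in one term, which accounts for the large residuals and is present only for ERM.

\begin{theorem}\label{thm:ermup}
In each of the following cases, $\Ecal(\hat{\bw})\leq C\epsilon$ with probability at least $15/16$:
\begin{enumerate}
\item Huber regression with $\tau=\sqrt{K}\epsilon^{-(1+2\alpha)/4}$ and $m\geq KD/\epsilon^{1+\alpha}$.
\item ERM with $m\geq KD/\epsilon^{1+2\alpha}$.
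\item ERM with $m\geq K(D/\epsilon)^{1+\alpha}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Recall that we may assume $p\leq 4$. Let $\tau=\sqrt{K}h^{-1/(p-2)}$, with $h=\sqrt{\epsilon}$ in the first case (this is the stated threshold) and $h=\epsilon$ in the second. In the third case let $\tau=\infty$. Let $\psi$ be $\xi$ clipped to $[-\tau,\tau]$, and define
\[
Z=\frac1m\sum_{i=1}^m\psi_i\bx_i-\E[\xi\bx],\qquad
U=\begin{cases}0&\text{for Huber regression,}\\ \frac2m\sum_{i=1}^m(\xi_i-\psi_i)^2&\text{for ERM.}\end{cases}
\]
We first show that in all three cases,
\begin{equation}\label{eq:ZU}
\E\norm{Z}_{A^{-1}}\leq C\sqrt{\epsilon},\qquad\E U\leq C\epsilon.
\end{equation}
For an independent $\bg\sim\mathcal{N}(\mathbf{0},A^{-1})$, we have $\norm{Z-\E Z}_{A^{-1}}=\sqrt{\pi/2}\,\E_{\bg}|\inner{\bg,Z-\E Z}|$, and $\E\norm{\bg}_\Sigma\leq\sqrt{D}$ by \eqref{eq:A}. In the third case $U=0$ and $\E Z=\mathbf{0}$. Applying \eqref{eq:vbe} to $\xi\inner{\bg,\bx}$ gives $\E\norm{Z}_{A^{-1}}\leq C\sqrt{D}(K/m)^{1-2/p}\leq C\sqrt{\epsilon}$.

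In the other two cases, $\kappa^p\tau^{2-p}=h$ and $\kappa^p\tau^{4-p}=Kh^{-2\alpha}$. By H\"older's inequality and \lemref{lem:proj}, for every $\bv$,
\begin{align*}
\E[(\xi-\psi)^2]&\leq\tau^{2-p}\,\E|\xi|^p\leq Ch,\\
\left|\E[(\xi-\psi)\inner{\bv,\bx}]\right|&\leq\tau^{2-p}\,\E\left[|\xi|^{p-1}|\inner{\bv,\bx}|\right]\leq Ch\norm{\bv}_\Sigma,\\
\E[\psi^2\inner{\bv,\bx}^2]&\leq\tau^{4-p}\,\E\left[|\xi|^{p-2}\inner{\bv,\bx}^2\right]\leq CKh^{-2\alpha}\norm{\bv}_\Sigma^2.
\end{align*}
The first line bounds $\E U$ in the second case. The second gives $\norm{\E Z}_{A^{-1}}\leq Ch$, and the third gives $\E\norm{Z-\E Z}_{A^{-1}}\leq C\sqrt{KDh^{-2\alpha}/m}$. This proves \eqref{eq:ZU}.

Next we bound the curvature of the empirical objective. Split the sample into $k=\lfloor m/b\rfloor$ blocks of size $b=\lceil CK\rceil$, with $C$ large enough that $128\eta\leq 1/2$ in \eqref{eq:block}. Since $m\geq KD/\epsilon$ and $\epsilon$ is small, \lemref{lem:mom} applies with $\delta=1/48$. By \eqref{eq:ZU} and Markov's inequality, with probability at least $15/16$ its conclusion holds together with $\norm{Z}_{A^{-1}}\leq C\sqrt{\epsilon}$ and $U\leq C\epsilon$. Assume this event.

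Take $\bw\in\Wcal$ with $\norm{\Delta}_A\leq 1$, and let $t_i=\inner{\Delta,\bx_i}$. Applying the lemma at $(\Delta,\Delta)$ and at $(\bw^*,\bw^*)$, and using \eqref{eq:A}, at least half of the blocks satisfy
\[
\tfrac12\norm{\Delta}_\Sigma^2-2\epsilon~\leq~\norm{\Delta}_{\hat{\Sigma}_j}^2~\leq~2\qquad\text{and}\qquad\norm{\bw^*}_{\hat{\Sigma}_j}^2\leq 2.
\]
Let $G$ be the set of examples in these blocks. Then $|G|\geq m/4$, so $\frac1m\sum_{i\in G}t_i^2\geq\frac18\norm{\Delta}_\Sigma^2-\frac{\epsilon}{2}$. Moreover, for $i\in G$ and small $\epsilon$, we have $|\xi_i|+|t_i|\leq 1+2\sqrt{2b}\leq\tau$. Letting $\ell$ be the loss minimized by the algorithm,
\[
\ell(\xi_i-t_i)-\ell(\xi_i)~\geq~-2\psi_it_i+
\begin{cases}t_i^2\,\mathbf{1}_{i\in G}&\text{for Huber regression,}\\ \frac12t_i^2-2(\xi_i-\psi_i)^2&\text{for ERM.}\end{cases}
\]
The first bound holds because the Huber loss is convex, and quadratic on $[-\tau,\tau]$. The second follows by completing a square. Averaging over $i$, the empirical objective $\hat{L}$ satisfies
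\begin{align*}
\hat{L}(\bw)-\hat{L}(\bw^*)&\geq\tfrac1{16}\norm{\Delta}_\Sigma^2-\epsilon-2\E[\xi\inner{\Delta,\bx}]-2\inner{Z,\Delta}-U\\
&\geq\tfrac1{16}\Ecal(\bw)-C\sqrt{\epsilon}\sqrt{\Ecal(\bw)+4\epsilon}-C\epsilon,
\end{align*}
by \lemref{lem:proj} and \eqref{eq:A}. For a large enough constant $C_1$, this is positive whenever $\Ecal(\bw)=C_1\epsilon$, and any such $\bw$ does satisfy $\norm{\Delta}_A\leq 1$ when $\epsilon$ is small. If $\Ecal(\hat{\bw})>C_1\epsilon$, the segment from $\bw^*$ to $\hat{\bw}$ contains such a point. But by convexity, $\hat{L}\leq\hat{L}(\bw^*)$ on this segment, which is a contradiction.
\end{proof}

\begin{proof}[Proof of \thmref{thm:erm}]
The lower bound is \thmref{thm:ermlow}. The upper bounds follow from \thmref{thm:ermup} with $\epsilon/C$ in place of $\epsilon$, since the smaller of its two sample sizes for ERM equals $KD\epsilon^{-1-\alpha}\min\{D,1/\epsilon\}^\alpha$.
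\end{proof}

\end{document}
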